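# A comparison theorem for hierarchical Archimedean copulas with different structures, and tau-clustering without separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clustering an estimated Kendall correlation matrix can return a wrong structure for a hierarchical Archimedean copula (HAC). We determine how much such an error matters. Consider two HACs with arbitrary structures that satisfy the sufficient nesting condition, and suppose that, for each pair of variables, their two generators can be nested in one order or the other. We prove that they obey an analogue of Plackett's identity for normal distributions. Hence their supermodular order is the entrywise order of their Kendall matrices, and a smooth distance between the two $d$-variate distributions equals the largest difference of their pairwise covariances.

In the Ali–Mikhail–Haq, Clayton, Frank, Gumbel and Joe families with a compact parameter range, single linkage then estimates the whole copula in this distance at the minimax rate $\sqrt{\log d/n}$. It also yields finite-sample confidence bounds in the supermodular order. No gap between parameters is assumed. In the uniform distance, the same rate is attained and optimal for the first three families, and is attained up to a factor $\log d$ for the last two. For unknown completely monotone generators satisfying the nesting condition, the estimated tree supports a HAC that approximates the true one in the smooth distance at the same optimal rate.

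**Keywords:** hierarchical Archimedean copula, Kendall's tau, supermodular order, Slepian's inequality, agglomerative clustering, minimax rate

**MSC:** 62H05, 60E15, 62H30, 62C20

## 1 Introduction

Hierarchical Archimedean copulas (HACs) are obtained by composing Archimedean copulas (ACs) along a rooted tree [12, 14]. This tree, called the *structure*, is rarely known, and many procedures estimate it from data; see, e.g., [6, 21, 26]. A prominent one is agglomerative clustering of the matrix of pairwise Kendall's taus. Górecki, Hofert and Holeňa [5] justified it by proving that the exact matrix leads to the true structure, for binary HACs that satisfy the sufficient nesting condition and have distinct taus at their forks.

Such a result carries over to an estimated matrix when the estimation error is small compared with the gaps between parent and child forks. A condition of this kind also underlies the finite-sample analysis of clustering in [7]. In high dimensions it is very restrictive: a fully nested $d$-variate HAC with non-negative taus always has a gap of at most $1/(d-2)$. Inference at vanishing gaps is studied in [23], and the instability of estimated trees is the motivation for the ensembles in [20]. For a user of the model, the essential question is whether the fitted *copula* is close to the true one even when the fitted *tree* is wrong.

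To answer it, one has to compare HACs with different structures. For normal distributions, Plackett's identity [24] and the inequalities of Slepian [27], Berman [2] and Kahane [13] compare two laws through their correlation matrices alone, and the supermodular order is the entrywise order of these matrices [17]. For HACs, concordance orderings are given in [12, Chapter 4] and [22], and Wei and Hu [29] obtain supermodular orderings for copulas generated by Laplace transforms. To the best of our knowledge, these results change the generators on a common tree and do not bound the distance between the two copulas. The recent comparison theorem for Markov tree distributions in [1] also keeps the tree fixed.

Our main theorem is a Plackett-type identity for two HACs with unrelated structures. Both must satisfy the sufficient nesting condition, and their generators must be comparable pair by pair, which is automatic within each of the five classical families. The theorem shows that the Kendall matrix governs both the order and the distance between such HACs, with constants free of the dimension and the depth.

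We deduce that single linkage is minimax optimal, in a smooth distance, for estimating the copula within each of these families on a compact parameter range. It is also optimal for choosing a tree when the generators are unknown and completely monotone. Neither result needs a separation condition. The idea of judging a learned tree by the distribution it produces has a precedent in the work of Bresler and Karzand [3] on Ising models.

Sections 2 and 3 set up HACs and the clustering algorithm. Section 4 proves the comparison theorem, and Section 5 applies it to estimation. Section 6 examines the assumptions and the remaining questions, and Section 7 concludes.

## 2 Hierarchical Archimedean copulas

Let $\mathbb I=[0,1]$. A *generator* is a continuous, strictly decreasing bijection $\psi:[0,\infty)\to(0,1]$, extended by $\psi(\infty)=0$. All generators in this work are thus strict.

For $m\ge2$, a function $y$ on $(0,\infty)$ is *$m$-monotone* if $(-1)^ky^{(k)}\ge0$ for $0\le k\le m-2$ and $(-1)^{m-2}y^{(m-2)}$ is non-increasing and convex. Equivalently, $y$ is continuous and its $k$-th order differences, with arbitrary positive steps, have the sign $(-1)^k$ for $0\le k\le m$ [15, 30]. A 1-monotone function is a non-negative, non-increasing one. *Completely monotone* means $m$-monotone for all $m$.

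For $m\ge2$, let $\mathcal H_m$ be the set of continuous $h:[0,\infty)\to[0,\infty)$ such that $h(0)=0$, $h(\infty)=\infty$ and $h'$ is $m$-monotone. For two generators, write
$$\psi\preceq_m\tilde\psi\quad\text{if}\quad\psi^{-1}\circ\tilde\psi\in\mathcal H_m .$$
This relation implies $\psi\preceq_k\tilde\psi$ for $2\le k\le m$.

**Definition 1.** Let $\mathcal T$ be a rooted tree with leaves $1,\dots,d$ whose other nodes, the *forks*, have at least two children. Let $\lambda$ assign a generator to each fork, and let ${\downarrow}(v)$ be the set of leaves below $v$. Given $\boldsymbol u\in\mathbb I^d$, put $x_i=u_i$ at each leaf and
$$x_v=\lambda(v)\Big(\sum_{w\text{ child of }v}\lambda(v)^{-1}(x_w)\Big)$$
at each fork. If the value at the root is a copula as a function of $\boldsymbol u$, it is called a *$d$-HAC* with structure $\mathcal T$. The *sufficient nesting condition* (s.n.c.) requires that $\lambda(v)$ be $\#{\downarrow}(v)$-monotone for each fork $v$, and that $\lambda(v)\preceq_{\#\downarrow(w)}\lambda(w)$ for each fork $w$ that is a child of $v$.

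The s.n.c. guarantees a copula [25], and it is the condition assumed in [5].

Let $C$ be a $d$-HAC and $A\subset\{1,\dots,d\}$ with $\#A\ge2$. Denote by $C_A$ the margin of $C$ on $A$, and by $\psi_A$ the generator at the youngest common ancestor of $A$. The children of this ancestor divide $A$ into non-empty blocks $A_1,\dots,A_r$ with $r\ge2$, which we call the *split* of $A$. With $C_{\{i\}}=u_i$,
$$\psi_A^{-1}\circ C_A=\sum_{k=1}^r\psi_A^{-1}\circ C_{A_k}.\tag{1}$$

For $A=\{i,j\}$ we write $C_{ij}$ and $\psi_{ij}$. Further, $m_{ij}$ is the number of leaves below the youngest common ancestor of $i$ and $j$, while $\tau_{ij}$ and $\rho_{ij}$ are Kendall's tau and Spearman's rho of $C_{ij}$. Quantities belonging to a second HAC $\tilde C$ carry a tilde.

Under the s.n.c., Kendall's tau does not decrease from the root towards the leaves [5, Lemma 1]. Therefore, for distinct $i,j,k$,
$$\tau_{ik}\ge\min(\tau_{ij},\tau_{jk}).\tag{2}$$

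**Definition 2.** Two $d$-HACs $C$ and $\tilde C$ are *comparable* if both satisfy the s.n.c. and, for each $i<j$,
$$\psi_{ij}\preceq_{\tilde m_{ij}}\tilde\psi_{ij}\qquad\text{or}\qquad\tilde\psi_{ij}\preceq_{m_{ij}}\psi_{ij}.$$

The direction may change from pair to pair. No relation between the two structures is required, and the generators need not come from one family.

**Definition 3.** A *nested family* is a set of completely monotone generators, one for each value of Kendall's tau in a compact interval $J$, such that $\tau(\psi)\le\tau(\tilde\psi)$ implies $\psi\preceq_m\tilde\psi$ for all $m$. A HAC *from the family* is one that has all its generators in the family and satisfies the s.n.c.

Any two $d$-HACs from a nested family are comparable. Table 1 lists the standard examples [9, 12, 14]. In each of them the smallest parameter gives independence, as a limit where necessary, and $\tau$ is a continuously differentiable function of $\theta$ with positive derivative. By a *classical family* we mean one of these five, restricted to $J=[0,b]$ with $0<b<1$, and $b<1/3$ for Ali–Mikhail–Haq (AMH).

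**Table 1:** The classical families.

| family | $\psi_\theta^{-1}(u)$ | parameter |
|---|---|---|
| AMH | $\log\big((1-\theta+\theta u)/u\big)$ | $0\le\theta<1$ |
| Clayton | $(u^{-\theta}-1)/\theta$ | $\theta\ge0$ |
| Frank | $-\log\big((1-e^{-\theta u})/(1-e^{-\theta})\big)$ | $\theta\ge0$ |
| Gumbel | $(-\log u)^\theta$ | $\theta\ge1$ |
| Joe | $-\log\big(1-(1-u)^\theta\big)$ | $\theta\ge1$ |

A function $f$ is *supermodular* if $f(\boldsymbol u\vee\boldsymbol v)+f(\boldsymbol u\wedge\boldsymbol v)\ge f(\boldsymbol u)+f(\boldsymbol v)$. We write $C\le_{sm}\tilde C$ if $\int f\,dC\le\int f\,d\tilde C$ for all bounded measurable supermodular $f$. It suffices to test continuous $f$ [17], and the relation implies $C\le\tilde C$ pointwise.

Besides the uniform distance $\|\tilde C-C\|_\infty$, we use the smooth distance
$$\zeta(C,\tilde C)=\sup\Big\{\Big|\int f\,d\tilde C-\int f\,dC\Big|\ :\ f\in\mathcal C^2(\mathbb I^d),\ \sum_{i<j}\|\partial_i\partial_jf\|_\infty\le1\Big\}.$$
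It is a metric on the set of all $d$-variate copulas, since every polynomial is a multiple of a test function. Test functions may involve all $d$ variables. They include every portfolio loss $g\big(\sum_iw_ia_i(u_i)\big)$ with smooth $g$ and $a_i$ such that $|g''|\le2$, $|a_i'|\le1$ and $\sum_i|w_i|\le1$.

## 3 Structure determination

We use the algorithm studied in [5] with the maximum as aggregation function, that is, single linkage. We also record the levels at which clusters merge.

**Algorithm 1.** Tau-clustering with single linkage

```
Input:  a symmetric matrix (t_ij)

  1. start with the clusters {1}, ..., {d}
  for k = 1, ..., d-1 do
     2. choose two clusters A, B maximizing max{t_ij : i in A, j in B},
        breaking ties arbitrarily
     3. set s_ij = s_ji to this maximum for all i in A, j in B
     4. replace A and B by their union, a new fork with children A and B
  end for

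Output: the resulting binary tree and the matrix (s_ij)
```

Denote the output tree by $\hat{\mathcal T}$. It is classical [4, 11] that the merge levels do not increase during the run, and that
$$s_{ij}=\max_{i=i_0,i_1,\dots,i_l=j}\ \min_{1\le k\le l}t_{i_{k-1}i_k},\tag{3}$$
where the maximum runs over chains of distinct indices. This gives the known stability of single linkage. If $(\tau_{ij})$ satisfies (2), then
$$\max_{i<j}|t_{ij}-\tau_{ij}|\le\varepsilon\quad\Longrightarrow\quad\max_{i<j}|s_{ij}-\tau_{ij}|\le\varepsilon.\tag{4}$$
Indeed, $s_{ij}\ge t_{ij}\ge\tau_{ij}-\varepsilon$, and by (2) the minimum along any chain is at most $\tau_{ij}+\varepsilon$.

Given a nested family and $x\in\mathbb R$, let $\hat C_x$ be the HAC from that family with structure $\hat{\mathcal T}$ whose pairwise taus are the numbers $s_{ij}+x$, truncated to $J$. It satisfies the s.n.c. because the merge levels are monotone. The fitted copula is $\hat C=\hat C_0$.

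In estimation, $(t_{ij})$ is the sample Kendall matrix of $n\ge2$ independent observations with continuous margins and copula $C$. By Hoeffding's bound for U-statistics [8], each $t_{ij}-\tau_{ij}$ is sub-Gaussian with variance factor $1/\lfloor n/2\rfloor$. Hence
$$\mathbb P\Big(\max_{i<j}|t_{ij}-\tau_{ij}|>\varepsilon\Big)\le d^2e^{-\lfloor n/2\rfloor\varepsilon^2/2},\qquad\mathbb E\max_{i<j}|t_{ij}-\tau_{ij}|\le2\sqrt{\frac{\log d}{\lfloor n/2\rfloor}}.\tag{5}$$

The bounds (4) and (5) concern matrices only. The next section turns them into statements about $d$-variate distributions.

## 4 Comparison of HACs with different structures

The main theorem rests on four lemmas. A *mixed difference* of a function on $(0,1]^A$ is obtained by taking one increment, over some interval, in each of one or more distinct variables while the other variables are fixed.

**Definition 4.** A non-negative function on $(0,1]^A$ is *$\Delta$-monotone* if all its mixed differences are non-negative. It is an *exponent* if it is continuous and all its mixed differences are non-positive.

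Both properties are preserved by sums, by multiplication with positive constants and by fixing variables. Composition rules like the following are known, see, e.g., [16]. We include a proof of the form needed here.

**Lemma 1.** Let $m\ge2$, and let $H$ be an exponent in at most $m$ variables.

a) Products of $\Delta$-monotone functions are $\Delta$-monotone.

b) If $H>0$ and $y$ is $m$-monotone, then $y\circ H$ is $\Delta$-monotone.

c) If $h\in\mathcal H_m$, then $h\circ H$ is an exponent.

d) $\mathcal H_m$ is closed under composition. Hence $\preceq_m$ is transitive.

*Proof.* Part a) follows from the Leibniz rule for differences.

For b), fix a box and let $p$ be the multilinear interpolant of the values of $H$ at its vertices. For a non-empty set $B$ of variables, $\partial_Bp$ is a non-negative combination of mixed differences of $H$, so $\partial_Bp\le0$. If $y$ is smooth, Faà di Bruno's formula gives
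$$\partial_B(y\circ p)=\sum_\pi y^{(\#\pi)}(p)\prod_{E\in\pi}\partial_Ep\ \ge0,$$
where $\pi$ runs over the partitions of $B$. Integration over the box proves the claim. A general $y$ is the pointwise limit of the smooth $m$-monotone functions $\int y(\cdot+s)\kappa_l(s)\,ds$, where $\kappa_l$ is a smooth probability density with compact support in $(0,1/l)$.

The same argument applied to $-h$ proves c), because the formula involves only derivatives of order at least one.

For d), put $L(\boldsymbol u)=a-\sum_{k=1}^m\log u_k$ with $a>0$. By the characterization through differences, a continuous $y$ is $m$-monotone if $y\circ L$ is $\Delta$-monotone for every $a$. For $g,h\in\mathcal H_m$, the function $(g\circ h)'\circ L=(g'\circ h\circ L)\cdot(h'\circ L)$ is $\Delta$-monotone by a)–c). □

**Lemma 2.** Let $C$ satisfy the s.n.c., and let $\#A\ge2$.

a) If a fork $w$ equals or descends from a fork $v$, then $\lambda(v)\preceq_{\#\downarrow(w)}\lambda(w)$. In particular, $\psi_A\preceq_{\#B}\psi_B$ for all $B\subset A$ with $\#B\ge2$.

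b) If $\chi\preceq_{\#A}\psi_A$, then $\chi^{-1}\circ C_A$ is an exponent that vanishes exactly at $(1,\dots,1)$.

c) If $C$ and $\tilde C$ are comparable, then $\psi_A\preceq_{\#A}\tilde\psi_A$ or $\tilde\psi_A\preceq_{\#A}\psi_A$.

*Proof.* Every fork on the path from $v$ to $w$ has at least $\#{\downarrow}(w)$ leaves below it. Thus a) follows from Lemma 1 d).

For b), use induction on $\#A$. Each summand in (1) is an exponent. This is clear for a singleton block, and follows from a) and the induction hypothesis for a larger one. Now apply Lemma 1 c) with $h=\chi^{-1}\circ\psi_A$. Finally, $C_A(\boldsymbol u)=1$ holds only at $(1,\dots,1)$.

For c), we find a pair that is separated by both splits of $A$. Take $i,j$ separated by the split in $C$. If they share a block of the split in $\tilde C$, take $k\in A$ outside that block. The split in $C$ separates $k$ from at least one of $i,j$, which gives the required pair. In both trees, this pair has the same youngest common ancestor as $A$, and that ancestor has at least $\#A$ leaves below it. Definition 2 now yields c). □

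**Definition 5.** For distinct $i,j\in A$, an *$(i,j)$-term* is a non-negative Borel function on $(0,1]^A$ with two properties. It vanishes if $u_i=1$ or $u_j=1$. For fixed $(u_i,u_j)$, it is continuous and $\Delta$-monotone in the other variables. The class $\mathcal P_A$ consists of the sums $\sum_{i<j}G_{ij}$, with one summand for each pair in $A$, in which $G_{ij}$ or $-G_{ij}$ is an $(i,j)$-term.

**Lemma 3.** Let $H$ and $\tilde H$ be exponents on $(0,1]^A$ that vanish exactly at $(1,\dots,1)$. Write $H_B$ for $H$ with the variables outside $B$ set to 1.

a) For any partition $A_1,\dots,A_r$ of $A$, the function $\sum_kH_{A_k}-H$ is a sum of $(i,j)$-terms, one for each pair lying in different blocks.

b) If $H-\tilde H\in\mathcal P_A$ and $y$ is $(\#A-1)$-monotone, then $\int_{\tilde H}^{H}y(t)\,dt\in\mathcal P_A$.

*Proof.* Let $B,B'\subset A$ be disjoint. For $i\in B$ and $j\in B'$, put $E=\{k\in B:k<i\}\cup\{k\in B':k<j\}$ and
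$$G_{ij}=H_{E\cup\{i\}}+H_{E\cup\{j\}}-H_{E\cup\{i,j\}}-H_E .$$
This is the mixed difference of $-H_{E\cup\{i,j\}}$ over $[u_i,1]\times[u_j,1]$. So $G_{ij}$ and its mixed differences in the remaining variables are non-negative, and $G_{ij}$ is an $(i,j)$-term. Telescoping in $i$ and in $j$, with $H_\emptyset=0$, gives
$$\sum_{i\in B,\,j\in B'}G_{ij}=H_B+H_{B'}-H_{B\cup B'} .$$
Take $B=A_1\cup\dots\cup A_{k-1}$ and $B'=A_k$, and sum over $k=2,\dots,r$. This proves a).

For b), away from $(1,\dots,1)$ we have
$$\int_{\tilde H}^Hy(t)\,dt=(H-\tilde H)\,W,\qquad W=\int_0^1y\big(sH+(1-s)\tilde H\big)\,ds\ge0 .$$
Fix $u_i,u_j<1$. If $\#A\ge3$, then $sH+(1-s)\tilde H$ is a positive exponent in the remaining $\#A-2$ variables. By Lemma 1 b), $W$ is continuous and $\Delta$-monotone in them. If $\#A=2$, no variables remain. In either case, Lemma 1 a) shows that multiplication by $W$ maps $(i,j)$-terms to $(i,j)$-terms, the product being taken as zero when $u_i=1$ or $u_j=1$. □

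The last lemma is bivariate. It bounds the distance between two nestable ACs by the difference of their taus, uniformly over the generators.

**Lemma 4.** Let $C$ and $\tilde C$ be bivariate ACs with generators $\psi\preceq_2\tilde\psi$ and Kendall's taus $\tau$ and $\tilde\tau$. Then $\tau\le\tilde\tau$ and
$$0\le\tilde C-C\le\tfrac12\sqrt{\tilde\tau-\tau}.\tag{6}$$
If both generators are completely monotone, then also
$$\int_{\mathbb I^2}(\tilde C-C)\,du\,dv\le2(\tilde\tau-\tau).\tag{7}$$

*Proof.* Put $h=\psi^{-1}\circ\tilde\psi$, which is concave, and $q=-\psi'$, $\tilde q=-\tilde\psi'$. At the point $u=\tilde\psi(pr)$, $v=\tilde\psi((1-p)r)$, the difference $\tilde C-C$ equals
$$e(r,p)=\psi(h(r))-\psi\big(h(pr)+h((1-p)r)\big).$$
As $-\psi$ is increasing and concave, $e(r,\cdot)$ is concave on $\mathbb I$. It is symmetric about $1/2$ and vanishes at $0$ and $1$. Hence
$$0\le e(r,p)\le e^*(r):=e(r,\tfrac12)\le2\int_0^1e(r,p')\,dp'.\tag{8}$$
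With $\gamma(r)=2h(r/2)-h(r)$, we can write
$$e^*(r)=\int_0^{\gamma(r)}q(h(r)+x)\,dx.\tag{9}$$
By concavity, $\gamma$ is non-decreasing and $0\le\gamma(r)\le h(r)-rh'(r)$.

Apply the formula $\tau=1-4\int_0^\infty t\,q(t)^2dt$ [18, Corollary 5.1.4] to both generators, and substitute $t=h(x)$ in the first. For every $r>0$, this gives
$$\tilde\tau-\tau=4\int_0^\infty\big(h(x)-xh'(x)\big)\,q(h(x))^2h'(x)\,dx\ \ge\ 4\gamma(r)\int_{h(r)}^\infty q^2\ \ge\ 4e^*(r)^2 .$$
The last step is the Cauchy–Schwarz inequality in (9). This proves (6).

Now let both generators be completely monotone, so that $q$ and $\tilde q$ are log-convex. Under $\tilde C$, the coordinates $r$ and $p$ are independent, $p$ is uniform, and $r$ has density $r\tilde\psi''(r)$ [15]. Since $\int C\,d\tilde C=\int\tilde C\,dC$, (8) yields
$$\tilde\tau-\tau=4\int(\tilde C-C)\,d(C+\tilde C)\ \ge\ 2\int_0^\infty e^*(r)\,r\tilde\psi''(r)\,dr .$$
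The left side of (7) is at most $\mathbb E\,e^*(S+T)$, where $S$ and $T$ are independent with density $\tilde q$. It therefore suffices to show that
$$\mathbb E\,e^*(S+T)\le4\int_0^\infty e^*(r)\,r\tilde\psi''(r)\,dr.\tag{10}$$

By (9),
$$\frac{e^*(r)}{\tilde q(r)}=\frac1{h'(r)}\int_0^{\gamma(r)}\frac{q(h(r)+x)}{q(h(r))}\,dx .$$
This ratio is non-decreasing in $r$, because $1/h'$, $\gamma$ and the integrand are. By the layer-cake formula and monotone convergence, it is enough to prove (10) with $\tilde q\,\mathbf 1_{(c,\infty)}$ in place of $e^*$, for $c>0$. After an integration by parts, the right side is then
$$2c\,\tilde q(c)^2+2\int_c^\infty\tilde q^{\,2}.$$
On the left side, the event $\max(S,T)>c$ contributes at most $2\int_c^\infty\tilde q^{\,2}$, since $\tilde q$ decreases. For $s,t\le c<s+t$, log-convexity gives $\tilde q(s)\tilde q(t)\le\tilde q(c)\,\tilde q(s+t-c)$. Thus
$$\mathbb P(S,T\le c<S+T)=2\int_{c/2}^c\int_{c-s}^s\tilde q(s)\tilde q(t)\,dt\,ds\le c\,\tilde q(c),$$
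and this event contributes at most $c\,\tilde q(c)^2$. This proves (10). □

We can now state the main result.

**Theorem 1.** Let $C$ and $\tilde C$ be comparable $d$-HACs with arbitrary structures, and put $D_{ij}=\tilde C_{ij}-C_{ij}$.

a) For each $i<j$ there are probability measures $K_{ij}^{s,t}$ on $\{\boldsymbol u\in\mathbb I^d:u_i=s,\ u_j=t\}$, measurable in $(s,t)$, such that for all $f\in\mathcal C^2(\mathbb I^d)$,
$$\int f\,d\tilde C-\int f\,dC=\sum_{i<j}\int_{\mathbb I^2}D_{ij}(s,t)\Big(\int\partial_i\partial_jf\,dK^{s,t}_{ij}\Big)\,ds\,dt.\tag{11}$$
Moreover, $|\tilde C(\boldsymbol u)-C(\boldsymbol u)|\le\sum_{i<j}|D_{ij}(u_i,u_j)|$ for all $\boldsymbol u\in\mathbb I^d$.

b) If $f\in\mathcal C^2(\mathbb I^d)$ and $(\tilde\tau_{ij}-\tau_{ij})\,\partial_i\partial_jf\ge0$ for all $i<j$, then $\int f\,dC\le\int f\,d\tilde C$. Furthermore,
$$C\le_{sm}\tilde C\quad\Longleftrightarrow\quad\tau_{ij}\le\tilde\tau_{ij}\ \text{ for all }i<j.\tag{12}$$

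c) The smooth distance satisfies
$$\zeta(C,\tilde C)=\frac1{12}\max_{i<j}|\tilde\rho_{ij}-\rho_{ij}|\le\frac12\max_{i<j}|\tilde\tau_{ij}-\tau_{ij}|^{1/2}.$$
If all generators are completely monotone, then
$$\zeta(C,\tilde C)\le2\max_{i<j}|\tilde\tau_{ij}-\tau_{ij}|.\tag{13}$$

*Proof.* We first prove, by induction on $\#A\ge2$, that
$$\chi^{-1}\circ C_A-\chi^{-1}\circ\tilde C_A\in\mathcal P_A\quad\text{whenever }\chi\preceq_{\#A}\psi_A\text{ and }\chi\preceq_{\#A}\tilde\psi_A.\tag{14}$$
The class $\mathcal P_A$ is closed under a change of sign. By Lemma 2 c), we may therefore assume that $\psi:=\psi_A\preceq_{\#A}\tilde\psi_A$.

Put $H=\psi^{-1}\circ C_A$ and $\tilde H=\psi^{-1}\circ\tilde C_A$. By Lemma 2 b), both satisfy the hypotheses of Lemma 3. Let $A_1,\dots,A_r$ be the split of $A$ in $C$. By (1),
$$H-\tilde H=\sum_{k=1}^r\big(H_{A_k}-\tilde H_{A_k}\big)+\Big(\sum_{k=1}^r\tilde H_{A_k}-\tilde H\Big).\tag{15}$$

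A singleton block contributes zero to the first sum, so no induction hypothesis is needed when $\#A=2$. For a larger block, Lemma 2 a) gives
$$\psi\preceq_{\#A_k}\psi_{A_k}\qquad\text{and}\qquad\psi\preceq_{\#A_k}\tilde\psi_A\preceq_{\#A_k}\tilde\psi_{A_k}.$$
Hence $H_{A_k}-\tilde H_{A_k}\in\mathcal P_{A_k}$ by the induction hypothesis with $\chi=\psi$. These summands involve only pairs inside a block.

By Lemma 3 a), the last bracket in (15) is a sum of $(i,j)$-terms over the pairs in different blocks. Every pair in $A$ thus occurs exactly once, and $H-\tilde H\in\mathcal P_A$. Lemma 3 b) with $y=(\chi^{-1}\circ\psi)'$ now gives (14).

For $A=\{1,\dots,d\}$, apply Lemma 3 b) instead with $y=-\psi'$, which is $(d-1)$-monotone. We obtain
$$\tilde C-C=\sum_{i<j}G_{ij}\quad\text{on }(0,1]^d,$$
where each $G_{ij}$ is an $(i,j)$-term up to sign.

Set all variables except $u_i$ and $u_j$ to 1. Every other summand vanishes, so $G_{ij}$ takes the value $D_{ij}(u_i,u_j)$ there. As $|G_{ij}|$ is non-decreasing in the other variables, $|G_{ij}|\le|D_{ij}|$. This proves the inequality in a), which is trivial when a coordinate is zero. It also gives
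$$\tilde C(\boldsymbol u)-C(\boldsymbol u)=\sum_{i<j}D_{ij}(u_i,u_j)\,F_{ij}(\boldsymbol u),\tag{16}$$
with $F_{ij}=G_{ij}/D_{ij}$ where $D_{ij}\ne0$, and $F_{ij}=\prod_{k\ne i,j}u_k$ elsewhere.

For fixed $(u_i,u_j)=(s,t)$, the function $F_{ij}$ is continuous and $\Delta$-monotone in the other variables, and it equals 1 when they all equal 1. Extended by limits from the right, it is the distribution function of a probability measure on $\mathbb I^{d-2}$. This defines $K_{ij}^{s,t}$, which is measurable in $(s,t)$ because $F_{ij}$ is Borel.

To derive (11), first let $f(\boldsymbol x)=\prod_kf_k(x_k)$ with polynomials $f_k$. Define signed measures on $(0,1]$ by $\nu_k(du)=f_k(1)\,\delta_1(du)-f_k'(u)\,du$, where $\delta_1$ is the unit mass at 1. Then $f_k(x)=\int\mathbf 1\{x\le u\}\,\nu_k(du)$.

Integrate (16) with respect to $\nu_1\otimes\dots\otimes\nu_d$. By Fubini's theorem, the left side becomes $\int f\,d\tilde C-\int f\,dC$, and the $(i,j)$ summand becomes
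$$\iint D_{ij}(s,t)\Big(\int\prod_{k\ne i,j}f_k\,dK_{ij}^{s,t}\Big)\,\nu_i(ds)\,\nu_j(dt).$$
Since $D_{ij}$ vanishes when $s=1$ or $t=1$, we may replace $\nu_i(ds)\nu_j(dt)$ by $f_i'(s)f_j'(t)\,ds\,dt$. Thus (11) holds for all polynomials, and by density for all $f\in\mathcal C^2(\mathbb I^d)$.

For b), Lemma 4 shows that $D_{ij}$ has the constant weak sign of $\tilde\tau_{ij}-\tau_{ij}$, and that it vanishes if the two taus agree. The first claim then follows from (11). If all taus are ordered, this claim applies to every supermodular polynomial. A continuous supermodular function is the uniform limit of its Bernstein polynomials, which are supermodular. Hence $C\le_{sm}\tilde C$. Conversely, $C\le_{sm}\tilde C$ implies $C_{ij}\le\tilde C_{ij}$, and so $\tau_{ij}\le\tilde\tau_{ij}$.

For c), (11) gives $\zeta(C,\tilde C)\le\max_{i<j}\int|D_{ij}|$. As $D_{ij}$ has constant sign, the test functions $u_iu_j$ show that equality holds, and $\int|D_{ij}|=|\tilde\rho_{ij}-\rho_{ij}|/12$. The bounds in terms of tau follow from (6) and (7). □

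For example, write $C_\theta$ for the bivariate Clayton copula. Then (12) gives
$$C_1\big(C_2(u_1,u_2),C_4(u_3,u_4)\big)\ \le_{sm}\ C_2\big(u_1,C_3(u_2,C_4(u_3,u_4))\big),$$
although neither structure is a refinement of the other.

The order (12) also lets us bound a HAC by one on a more convenient tree. This leads to bounds in the uniform distance.

**Theorem 2.** Let $C$ and $\tilde C$ be $d$-HACs from the same classical family, with arbitrary structures, and let $\varepsilon=\max_{i<j}|\tilde\tau_{ij}-\tau_{ij}|$. There is a constant $K$, depending only on the family and on $b$, such that
$$\|\tilde C-C\|_\infty\le\begin{cases}K\varepsilon&\text{for AMH, Clayton and Frank},\\ K\varepsilon\log d&\text{for Gumbel and Joe}.\end{cases}$$

*Proof.* On $J$, the parameter $\theta$ is a Lipschitz function of $\tau$. By symmetry, it suffices to bound $\tilde C-C$ from above.

*AMH, Clayton and Frank.* Let $\delta=\max|\tilde\theta_{ij}-\theta_{ij}|$. Obtain $C^-$ from $\tilde C$ by replacing each parameter $\tilde\theta$ with $\max(\tilde\theta-\delta,0)$. By (12), $C^-\le C$.

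Write $\varphi_\theta=\psi_\theta^{-1}$ and $a_\theta=-\varphi_\theta''/\varphi_\theta'$. In the three families, $a_\theta(u)$ equals, respectively,
$$\frac1u+\frac\theta{1-\theta+\theta u},\qquad\frac{1+\theta}u,\qquad\Big(\int_0^ue^{-\theta x}dx\Big)^{-1}.$$
Each of these decreases in $u$ and satisfies $|\partial_\theta\log a_\theta|\le L$. Here $L=1$ for Clayton and Frank, and $L=1/(1-\theta_{\max})$ for AMH, with $\theta_{\max}$ the largest admitted parameter.

Put $T(u)=1-e^{-L\delta}(1-u)$, so that $u\le T(u)\le u+L\delta$. For $\theta\le\tilde\theta\le\theta+\delta$, consider $g=\varphi_{\tilde\theta}\circ T\circ\psi_\theta$. With $u=\psi_\theta(t)$, we have $g'(t)=e^{-L\delta}\varphi'_{\tilde\theta}(T(u))/\varphi_\theta'(u)$. The logarithmic derivative of this expression in $u$ is
$$a_\theta(u)-e^{-L\delta}a_{\tilde\theta}(T(u))\ge0 .$$
So $g$ is concave with $g(0)=0$, and hence subadditive. For the corresponding ACs this means
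$$C_{\tilde\theta}\big(T(x_1),\dots,T(x_r)\big)\le T\big(C_\theta(x_1,\dots,x_r)\big).$$
Induction from the leaves of the common tree of $\tilde C$ and $C^-$ gives $\tilde C\le T\circ C^-\le C+L\delta$.

*Gumbel and Joe.* Use the parameter $\alpha=1/\theta$, and let $\delta=\max|\tilde\alpha_{ij}-\alpha_{ij}|$, which we may assume positive. Obtain $C^-\le C$ from $\tilde C$ by replacing each $\tilde\alpha$ with $\alpha^-=\min(\tilde\alpha+\delta,1)$. By associativity, the common tree of $\tilde C$ and $C^-$ can be taken binary.

Use the coordinate $w=-\log u$ for Gumbel and $w=1-u$ for Joe. A fork then acts by the increasing map
$$N_\alpha(w_1,w_2)=\big\|\big(w_1,\ w_2\,\beta_\alpha(w_1)\big)\big\|_{1/\alpha},$$
where $\beta_\alpha=1$ for Gumbel and $\beta_\alpha(w)=(1-w^{1/\alpha})^\alpha$ for Joe. In both cases, $\beta_\alpha(w)$ is non-increasing in $\alpha$ and in $w$.

We claim that $w^-\le l^\delta\tilde w$ at every node with $l$ leaves. This is trivial at the leaves. At a fork whose children have $l_1$ and $l_2$ leaves, put $z_k=l_k^{-\delta}w_k^-$, so that $z_k\le\tilde w_k$ by induction. Using $\|\cdot\|_{1/\alpha^-}\le\|\cdot\|_{1/(\tilde\alpha+\delta)}$ and Hölder's inequality,
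$$w^-\le\big\|\big(l_1^\delta z_1,\ l_2^\delta z_2\,\beta_{\tilde\alpha}(z_1)\big)\big\|_{1/(\tilde\alpha+\delta)}\le(l_1+l_2)^\delta N_{\tilde\alpha}(z_1,z_2)\le(l_1+l_2)^\delta\,\tilde w .$$
At the root, this reads $w^-\le d^\delta\tilde w$. In both coordinates, $u$ is a decreasing 1-Lipschitz function of $\log w$. Therefore $\tilde C\le C^-+\delta\log d\le C+\delta\log d$. □

## 5 Justification of tau-clustering without separation

In the following theorems, the true structure may be non-binary and of any depth. The taus of its forks may be arbitrarily close or equal.

**Theorem 3.** Let $C$ be a $d$-HAC satisfying the s.n.c., and run Algorithm 1 on a matrix with $\max_{i<j}|t_{ij}-\tau_{ij}|\le\varepsilon$.

a) There is a HAC $C^\circ$ with structure $\hat{\mathcal T}$, satisfying the s.n.c., such that $C^\circ\le_{sm}C$ and $\zeta(C^\circ,C)\le\sqrt{\varepsilon/2}$. If the generators of $C$ are completely monotone, then also $\zeta(C^\circ,C)\le4\varepsilon$.

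b) If $C$ is from a nested family and this family is used for the fit, then
$$\zeta(\hat C,C)\le2\varepsilon,\qquad\hat C_{-\varepsilon}\le_{sm}C\le_{sm}\hat C_\varepsilon,\qquad\zeta(\hat C_{-\varepsilon},\hat C_\varepsilon)\le4\varepsilon.\tag{17}$$

For the sample Kendall matrix, $\eta\in(0,1)$ and $\varepsilon=\sqrt{2\log(d^2/\eta)/\lfloor n/2\rfloor}$, these conclusions hold with probability at least $1-\eta$.

*Proof.* For a), label the fork of $\hat{\mathcal T}$ with leaf set $A$ by the generator $\psi_A$ of $C$. This generator is $\#A$-monotone, and Lemma 2 a) gives the remaining part of the s.n.c. Call the resulting HAC $C^\circ$.

Let $i\ne j$, and let $A$ be the leaf set of their youngest common ancestor in $\hat{\mathcal T}$. In the true tree, the youngest common ancestor of $i$ and $j$ equals or descends from that of $A$. By Lemma 2 a),
$$\psi^\circ_{ij}=\psi_A\preceq_{m_{ij}}\psi_{ij}.$$
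Hence $C^\circ$ and $C$ are comparable, and $\tau_{ij}^\circ\le\tau_{ij}$.

Choose $k,l\in A$ in different blocks of the split of $A$ in $C$, so that $\tau_{ij}^\circ=\tau_{kl}$. The algorithm merges $k$ and $l$ no later than $i$ and $j$. By (4),
$$\tau^\circ_{ij}=\tau_{kl}\ge s_{kl}-\varepsilon\ge s_{ij}-\varepsilon\ge\tau_{ij}-2\varepsilon .$$
Parts b) and c) of Theorem 1 now give a).

For b), (4) gives $s_{ij}-\varepsilon\le\tau_{ij}\le s_{ij}+\varepsilon$. Truncation to $J$ is monotone and 1-Lipschitz, and it fixes $\tau_{ij}$. Thus (17) follows from (12) and (13). The last statement follows from (5). □

The middle relation in (17) is a confidence statement for all supermodular functionals at once. For any given integrable marginal losses, it brackets the stop-loss premiums and expected shortfalls of all portfolios with non-negative weights.

To state optimality, we measure the quality of a tree $\mathcal T$ by
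$$\zeta(C,\mathcal T)=\inf\{\zeta(C,C'):C'\text{ is a HAC with structure }\mathcal T\}.$$
Put $r_{n,d}=\min\big(1,\sqrt{\log d/n}\big)$. The *minimax risk* is the infimum, over all estimators based on $n$ independent observations, of the largest expected loss in the model.

**Theorem 4.** Let $n,d\ge2$.

a) Over the $d$-HACs from a classical family, the minimax risk in $\zeta$ lies between two positive multiples of $r_{n,d}$, and $\hat C$ attains the upper bound.

b) The same holds in the uniform distance for AMH, Clayton and Frank. For Gumbel and Joe, the lower bound holds and the risk of $\hat C$ is at most a multiple of $r_{n,d}\log d$.

c) Let $d\ge3$. Over all $d$-HACs that satisfy the s.n.c. and have completely monotone generators, the minimax risk of tree estimators under the loss $\zeta(C,\mathcal T)$ lies between two positive multiples of $r_{n,d}$, and $\hat{\mathcal T}$ attains the upper bound.

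The constants depend only on the family and on $b$ in a) and b), and they are universal in c). The lower bounds hold even if the margins are known.

*Proof.* The upper bounds follow from (4), (5), Theorems 2 and 3, and the boundedness of the losses.

The lower bounds use a standard testing argument. Suppose that the variables contain $M\ge d/5$ independent blocks, and that any remaining variables are independent and uniform. Each block has law $P_0$ or $P_1$, chosen by independent fair coins. Suppose also that
$$\mathcal A:=\int\sqrt{dP_0\,dP_1}\ge e^{-B\delta^2}\tag{18}$$
for a constant $B$ and all sufficiently small $\delta$, where $\delta$ indexes the pair $(P_0,P_1)$.

Take $\delta=c\,r_{n,d}$ with $c>0$ so small that (18) applies and $2Bc^2\le1$. Then $\mathcal A^{2n}\ge1/d$. By Le Cam's inequality [28, Lemma 2.3], the Bayes error for one block is at least $\mathcal A^{2n}/4$. The posterior factorizes over the blocks. Hence any procedure misidentifies some block with probability at least
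$$1-\Big(1-\frac1{4d}\Big)^M\ge1-e^{-1/20}.\tag{19}$$

For a) and b), take $M=\lfloor d/2\rfloor$ pairs. Let $P_0$ and $P_1$ be the bivariate members of the family with parameters $\theta_0$ and $\theta_0+\delta$. Since the family contains independence, all the resulting laws are HACs from it.

On compact sets of interior parameters, differentiating the explicit densities $c_\theta$ of the five families gives
$$|\partial_\theta\log c_\theta(u,v)|\le K'\big(1+|\log(u(1-u))|+|\log(v(1-v))|\big).$$
The margins are uniform, so the Fisher information $I(\theta)$ is locally bounded. Since $1-\mathcal A\le\frac{\delta^2}8\sup_{[\theta_0,\theta_0+\delta]}I$, condition (18) holds.

The same bound shows that Spearman's rho is locally Lipschitz in $\theta$. It is also strictly increasing, so we can choose an interior $\theta_0$ at which its derivative is positive. For small $\delta$, two different configurations then have a bivariate margin in which their integrals differ by at least $a\delta$, with a constant $a>0$. They are therefore at distance at least $a\delta$ in both metrics. An estimate with loss below $a\delta/2$ identifies all blocks, and (19) gives the lower bound.

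For c), take $M=\lfloor d/3\rfloor$ triples $(i,j,k)$. Under $P_0$, the pair $(i,j)$ has the AMH copula with parameter $\delta$ and $k$ is independent of it. Under $P_1$, the roles of $j$ and $k$ are exchanged. Both densities are $1+O(\delta)$ uniformly, so (18) holds. The AMH copula is at least $uv\big(1+\delta(1-u)(1-v)\big)$, so the dependent pair has covariance at least $\delta/36$.

Suppose that a tree $\mathcal T$ does not join the dependent pair of some triple strictly below the youngest common ancestor of that triple. In every HAC with structure $\mathcal T$, this pair then has the same copula as one of the other two pairs, whose true covariance is zero. Hence $\zeta(C,\mathcal T)\ge\delta/72$. A tree can join at most one pair of a triple in this way. A tree with smaller loss therefore identifies all blocks, and (19) completes the proof. □

## 6 Discussion

Identity (11) has the form of Plackett's identity, with the difference of two correlations replaced by the difference of two bivariate margins. The inequality in Theorem 1 a) corresponds to Berman's, and part b) to those of Slepian and Kahane. When one copula is the independence copula, the bounds are of the kind known for associated random variables [19]. The linear interpolation of exponents in Lemma 3 b) parallels the interpolation of infinitely divisible laws in [10]. Different structures can be handled because of (15), which splits *both* copulas along the root partition of whichever one has the weaker root generator.

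Comparability cannot be replaced by a pointwise ordering of the bivariate margins, even for $d=3$. Let $k$ be smooth and convex, zero on $[0,1]$ and positive on $(1,\infty)$, with $k''$ compactly supported. For small $c>0$, the generator $\tilde\psi(t)=\exp(-t+ck(t))$ is 3-monotone and $-\log\tilde\psi$ is concave. All bivariate margins of the corresponding trivariate AC $\tilde C$ thus dominate the independence copula $\Pi$.

At $u_1=u_2=u_3=e^{-1/2}$, these margins equal $\tilde\psi(1)=e^{-1}$, as under independence, whereas $\tilde C=\tilde\psi(3/2)>e^{-3/2}$. The inequality in Theorem 1 a) fails at this point. By inclusion–exclusion, the upper orthant at this point has smaller probability under $\tilde C$ than under $\Pi$, so $\Pi\le_{sm}\tilde C$ fails as well.

The case $\varepsilon=0$ also answers the two questions on ties and collapsing that were left open in [5]. Suppose that the input is exact and that the entries between any two current clusters are constant. When the two most similar clusters are merged, (2) shows that they have the same value with respect to any third cluster. The entries therefore stay constant, and every aggregation function acts as the maximum does. By (4), $s_{ij}=\tau_{ij}$ however ties are broken.

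After parent–child forks with equal levels are collapsed, the leaf sets of the forks are the sets $\{i\}\cup\{j:\tau_{ij}\ge x\}$ with at least two elements. The same description holds for the true structure once parent–child forks with equal taus are collapsed. By (6), such forks generate the same copula, so this collapsing does not change $C$.

With a noisy input, the choice of aggregation function matters, and Theorem 1 gives the maximum a probabilistic meaning. By (2), (3) and (12), $\hat C$ is the least element in the supermodular order among all HACs from the family whose Kendall matrix dominates the input truncated to $J$. Theorems 3 and 4 rely on (4), and we make no such claims for average or complete linkage.

Two questions remain open.

1. For the Gumbel family, the factor $\log d$ in Theorem 2 cannot be removed. The diagonal of the exchangeable copula is $u^{d^{1-\tau}}$, and its derivative in $\tau$ has maximum $e^{-1}\log d$. We do not know whether another estimator avoids this factor in Theorem 4 b).
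2. Theorems 3 a) and 4 c) show that the estimated tree supports a good approximation of $C$, but they do not estimate the generators of that approximation. A fully nonparametric estimator with the rate $r_{n,d}$ is not provided here.

## 7 Conclusion

For comparable HACs, the Kendall correlation matrix determines the supermodular order and bounds the smooth distance between the full distributions, whatever the two structures are. This gives tau-clustering a justification that does not depend on recovering the tree. In the five classical families with a compact parameter range, single linkage estimates the whole copula to accuracy $\varepsilon$ in the smooth distance from a number of observations of order $\varepsilon^{-2}\log d$, and this order is optimal. For the Ali–Mikhail–Haq, Clayton and Frank families, the same is true in the uniform distance.
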